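# Convergence of Distributionally Robust Adaptive Task Sampling via Flattened Exponential Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Adaptive Task Sampling (DRATS) trains one agent on many tasks and directs data toward the tasks that fall furthest short of their target returns. Corrado, Huang, and Hanna (2026) prove that its time-averaged return gap on every task is at most the minimax value plus $\epsilon$. Their proof invokes a mirror descent regret theorem, which requires them first to show that no sampling probability becomes too small. We prove the same theorem, with the same parameters and constants, without either ingredient. A DRATS update is an exponential weights step followed by a flattening step, and flattening shrinks each probability by at most a fixed factor. Following a single probability through the rounds then gives the result. The proof cites no regret bound. Its only analytic tools are the concavity of a power function and two Taylor bounds on $e^x$.

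## 1 Introduction

A multi-task reinforcement learning (RL) agent must decide how to divide its experience among $k$ tasks. An even split wastes data on tasks the agent has already solved. DRATS (Corrado et al., 2026) instead adapts a distribution over tasks by mirror ascent, favoring tasks with large *return gaps* while a KL penalty pulls the distribution toward uniform. The main theorem of that paper states that, with a low-regret policy learner, DRATS approaches the best achievable worst-task gap.

The KL penalty is what complicates the analysis. The original proof treats it as part of the loss, and its gradient is unbounded near the boundary of the simplex. The proof must therefore keep the iterates away from the boundary and bound the gradients before it can apply a general regret theorem.

In this work, we look at what the penalty does to the probabilities: it raises them to a power $1-\beta<1$ and renormalizes them. This operation leaves every task at least a $k^{-\beta}$ fraction of its probability, *however small that probability is*. No other fact about the penalty is needed. We make two contributions:

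1. We give a short, self-contained proof of the DRATS convergence theorem at full strength (Theorem 4.2, proved in Appendix A).
2. As a by-product, we determine the cost of enforcing a minimum sampling probability, an implementation step that the original analysis leaves out (Proposition B.1).

## 2 Related Work

**Distributionally Robust Optimization.** Solving a minimax problem by adding the regret bounds of two players goes back to Freund and Schapire (1999). Sagawa et al. (2019) and Corrado et al. (2025) analyze worst-task objectives as games of this kind. Corrado et al. (2026) add the KL penalty, and theirs is the only earlier proof of Theorem 4.2 that we know. We keep their two-player outline and their treatment of the policy learner. We replace their analysis of the task sampler, which is where the work lies.

**Regularized Mirror Descent.** Sokota et al. (2022, Proposition D.7) show that a mirror step on a regularized loss equals a composite mirror step (Duchi et al., 2010) with a rescaled step size. Our $\lambda$ below is that step size. The update also has the form of the dual-stabilized mirror descent of Fang et al. (2020), whose analysis of decreasing learning rates contains a Bregman-divergence version of our flattening inequality. Either framework offers a way around the probability lower bound, but both proceed through Bregman three-point identities and optimality conditions. Our proof needs neither.

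**Exponential Weights.** Our argument extends the classical analysis of Hedge (Freund and Schapire, 1997). The closest technique is that of Chernov and Zhdanov (2010), who raise weights to a power and control their sum by concavity in order to bound *discounted* regret. Györfi and Ottucsák (2007) use the same concavity for time-varying learning rates. The idea of paying for an extra step through the fraction of weight it preserves comes from Fixed Share (Herbster and Warmuth, 1998; Bousquet and Warmuth, 2002). None of these devices is ours. Our contribution is to combine them into a direct bound on the *undiscounted* regret that the DRATS theorem requires.

## 3 Preliminaries: The Task-Sampling Game

There are $k\ge2$ tasks and a set $\Theta$ of policy parameters. The return gap $g_i(\theta)\ge 0$ is the amount by which policy $\theta$ misses its target return on task $i$. We write $g(\theta)=(g_1(\theta),\dots,g_k(\theta))$ and let $\Delta^k$ be the probability simplex. The minimax value is

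$$V=\min_{\theta\in\Theta}\max_{i\in[k]}g_i(\theta).$$

We study the game analyzed by Corrado et al. (2026, Section 4.3 and Appendices B and C). In round $t$, the $q$-player announces $q_t\in\Delta^k$, the $\theta$-player responds with $\theta_t$, and the gaps $g_{t,i}=g_i(\theta_t)$ are revealed. We abbreviate the vector of these gaps by $\mathbf g_t$.

DRATS starts from the uniform distribution $q_1$. Given a step size $\alpha>0$ and an inverse temperature $\eta>0$, it sets

$$q_{t+1,i}\;\propto\;q_{t,i}\exp\!\Big(\alpha g_{t,i}-\frac{\alpha}{\eta}\big(\log(kq_{t,i})+1\big)\Big)\;\propto\;q_{t,i}^{\,1-\alpha/\eta}\,e^{\alpha g_{t,i}},\tag{1}$$

where $\propto$ hides factors that do not depend on $i$.

## 4 DRATS as Flattened Exponential Weights

In this section, we split the update into two steps, state the convergence theorem, and compare our proof with the original.

### 4.1 Splitting the Update

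For $\alpha<\eta$, define

$$\beta=\frac{\alpha}{\eta},\qquad \lambda=\frac{\alpha}{1-\beta}.\tag{2}$$

Since $(1-\beta)\lambda=\alpha$, Eq. 1 passes through an intermediate distribution $p\in\Delta^k$:

$$\underbrace{p_i\propto q_{t,i}\,e^{\lambda g_{t,i}}}_{\text{exponential weights}},\qquad \underbrace{q_{t+1,i}\propto p_i^{\,1-\beta}}_{\text{flattening}}.\tag{3}$$

The first step raises the probability of any task whose gap is sufficiently above the average $\langle q_t,\mathbf g_t\rangle$. The second step takes back at most a factor of $k^{\beta}$. A probability that starts at $1/k$ can grow by at most a factor of $k$ in total, so no task's cumulative gap can be far above the cumulative average.

### 4.2 Convergence Analysis

The assumption and the theorem are those of Corrado et al. (2026, Definition 4.1 and Theorem 4.2).

**Definition 4.1.** For $C>0$, call the $\theta$-player *$C$-low-regret* if its responses to every sequence $q_1,\dots,q_T\in\Delta^k$ satisfy

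$$\sum_{t=1}^T\langle q_t,g(\theta_t)\rangle\le\min_{\theta\in\Theta}\sum_{t=1}^T\langle q_t,g(\theta)\rangle+C\sqrt T.$$

**Theorem 4.2 (Convergence of DRATS).** *Let all gaps lie in $[0,M]$, let the $\theta$-player be $C$-low-regret, and let $\epsilon>0$. Put*

$$\eta=\frac{2\log k}{\epsilon},\qquad G=M+\frac{1+\max(\eta M,\log k)}{\eta},\qquad \alpha=\frac{\sqrt{2\log k}}{G\sqrt T}.$$

*If $T\ge 4\big(G\sqrt{2\log k}+C\big)^2/\epsilon^2$, then*

$$\max_{i\in[k]}\frac1T\sum_{t=1}^T g_i(\theta_t)\le V+\epsilon.$$

The complete proof is in Appendix A.

### 4.3 Comparison with the Original Proof

The original analysis of the $q$-player has four stages:

1. Express each update as a geometric mean of the current distribution and a softmax best response.
2. Deduce inductively that $q_{t,i}\ge e^{-\eta M}/k$ in every round.
3. Use this to bound the gradient of the convex, KL-regularized loss.
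4. Apply a mirror descent regret theorem (Duchi, 2023), and then remove the regularizer from the resulting bound.

The cited theorem has a proof of its own, and applying it requires the strong convexity of negative entropy, which is Pinsker's inequality.

We replace the first three stages by the one-line inequality $q_{t+1,i}\ge k^{-\beta}p_i$ and the fourth by a telescoping product. The proof of Lemma A.1 thus takes the place of all four stages and of the results they cite. It involves no gradient, divergence, or dual norm. We also derive $\alpha<\eta$ from the stated parameters, whereas the original proof takes $\alpha\le\eta$ as given.

## 5 Limitations

Theorem 4.2 has the same scope here as in the original paper. First, it assumes exact gaps and a low-regret learner, and it controls time averages. We make no claim about Monte Carlo gap estimates, the final policy, or whether a given policy gradient method satisfies Definition 4.1.

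Second, the implemented algorithm also projects each distribution so that every task has probability at least some $\rho>0$. The original proof analyzes the update without this projection, as does ours. The distinction matters: Appendix B shows that the projection adds $(k-1)\rho M$ to the bound, and that this term cannot be reduced in general.

## 6 Conclusion

We revisited the convergence of DRATS by viewing its KL penalty as a flattening of the task distribution. Flattening costs each task at most $\beta\log k$ in log-probability per round. Adding this one term to the elementary analysis of exponential weights yields the bias $\log k/\eta$ and the full convergence theorem.

## Appendix A: Convergence Analysis

We first bound the regret of the update on an arbitrary sequence of gaps and then deduce Theorem 4.2. Throughout, $\beta$ and $\lambda$ are as in Eq. 2.

**Lemma A.1 (Regret of Flattened Exponential Weights).** *Suppose $0<\alpha<\eta$ and $\lambda M\le1$. For any $\mathbf g_1,\dots,\mathbf g_T\in[0,M]^k$ and any task $i$, the iterates of Eq. 1 satisfy*

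$$\frac1T\sum_{t=1}^T\big(g_{t,i}-\langle q_t,\mathbf g_t\rangle\big)\le\frac{\log k}{\eta}+\frac{\log k}{\alpha T}+\lambda M^2.\tag{4}$$

*Proof.* Fix $t$ and let $p$ be as in Eq. 3. We have $e^x\le1+x+x^2$ on $[0,1]$ and $1+x\le e^x$ everywhere, so the normalizer of $p$ satisfies

$$\sum_jq_{t,j}e^{\lambda g_{t,j}}\le1+\lambda\langle q_t,\mathbf g_t\rangle+\lambda^2M^2\le e^{\lambda\langle q_t,\mathbf g_t\rangle+\lambda^2M^2}.$$

Next, $p_i^{1-\beta}\ge p_i$ because $p_i\le1$, and $\sum_jp_j^{1-\beta}\le k(1/k)^{1-\beta}=k^\beta$ by concavity. Hence

$$q_{t+1,i}=\frac{p_i^{1-\beta}}{\sum_jp_j^{1-\beta}}\;\ge\;k^{-\beta}p_i\;\ge\;q_{t,i}\,k^{-\beta}\,e^{\lambda(g_{t,i}-\langle q_t,\mathbf g_t\rangle)-\lambda^2M^2}.\tag{5}$$

Multiply over $t=1,\dots,T$ and take logarithms. Since $q_{T+1,i}/q_{1,i}\le k$,

$$\lambda\sum_{t=1}^T\big(g_{t,i}-\langle q_t,\mathbf g_t\rangle\big)\le T\beta\log k+\log k+T\lambda^2M^2.$$

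Divide by $\lambda T$ and use $\lambda\ge\alpha=\beta\eta$. ∎

*Proof of Theorem 4.2.*

**Step 1: the $q$-player.** We check that Lemma A.1 applies. The definition of $G$ gives $G\ge 2M+1/\eta$ and $G>\log k/\eta=\epsilon/2$. The latter and the condition on $T$ give $T>2\log k$, that is, $\alpha G<1$. Therefore $2\alpha M+\beta\le\alpha G<1$. In particular $\beta<1$, and

$$2\lambda M\le\frac{\alpha G-\beta}{1-\beta}\le\alpha G<1.$$

So Eq. 4 holds, and its last term is at most $\alpha GM/2\le\alpha G^2/2$.

**Step 2: the $\theta$-player.** For all $t$ and $\theta$ we have $\langle q_t,g(\theta)\rangle\le\max_jg_j(\theta)$. Definition 4.1 therefore gives

$$\frac1T\sum_{t=1}^T\langle q_t,\mathbf g_t\rangle\le V+\frac{C}{\sqrt T}.\tag{6}$$

**Step 3: adding the two bounds.** Add Eqs. 4 and 6, substitute $\eta$ and $\alpha$, and use the condition on $T$. For every task $i$,

$$\frac1T\sum_{t=1}^Tg_{t,i}-V\le\frac{\log k}{\eta}+\frac{\log k}{\alpha T}+\frac{\alpha G^2}{2}+\frac C{\sqrt T}=\frac\epsilon2+\frac{G\sqrt{2\log k}+C}{\sqrt T}\le\epsilon.\qquad∎$$

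## Appendix B: Minimum Sampling Probability

This appendix is not needed for Theorem 4.2. Fix $\rho\in(0,1/k]$ and let $\mathcal Q_\rho=\{q\in\Delta^k: q_j\ge\rho\text{ for all }j\}$. *Projected DRATS* computes a distribution $\tilde q_{t+1}$ from $q_t$ by Eq. 1 and then plays

$$q_{t+1}=\arg\min_{q\in\mathcal Q_\rho}\mathrm{KL}(q\,\|\,\tilde q_{t+1}).$$

We handle the projection by the standard Pythagorean argument (see Herbster and Warmuth, 2001), which we include.

**Proposition B.1 (Cost of the Projection).** *Under the hypotheses of Theorem 4.2, projected DRATS satisfies*

$$\max_{i\in[k]}\frac1T\sum_{t=1}^Tg_i(\theta_t)\le V+\epsilon+(k-1)\rho M.$$

*There is an instance satisfying these hypotheses in which the left side equals $V+(k-1)\rho M$ for all $\epsilon$ and $T$.*

*Proof.* **Upper bound.** Fix $i$, and let $u\in\mathcal Q_\rho$ put mass $\rho$ on each task other than $i$. At the minimizer $q_{t+1}$, the derivative of $\mathrm{KL}(\cdot\,\|\,\tilde q_{t+1})$ in the direction $u-q_{t+1}$ is nonnegative. Written out, this says

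$$\sum_ju_j\log\frac{q_{t+1,j}}{\tilde q_{t+1,j}}\ge\mathrm{KL}(q_{t+1}\,\|\,\tilde q_{t+1})\ge0.$$

Eq. 5 holds in every coordinate with $\tilde q_{t+1}$ on its left. Take logarithms there, average with weights $u$, and add the last display:

$$\sum_ju_j\log\frac{q_{t+1,j}}{q_{t,j}}\ge\lambda\langle u-q_t,\mathbf g_t\rangle-\lambda^2M^2-\beta\log k.$$

Summed over $t$, the left side is at most $\log k$. Thus Eq. 4 holds with $\langle u,\mathbf g_t\rangle$ in place of $g_{t,i}$. Since $g_{t,i}\le\langle u,\mathbf g_t\rangle+(k-1)\rho M$, Steps 1–3 give the claim.

**Equality.** Let $\Theta=\{a,b\}$ and $v=(1-(k-1)\rho)M$, with $g(a)=(M,0,\dots,0)$ and $g(b)=(v,\dots,v)$. Then $V=v$. Let the $\theta$-player choose a minimizer of $\langle q_t,g(\theta)\rangle$, breaking ties toward $a$. Its regret is at most zero on every sequence, so it is $C$-low-regret for every $C>0$.

Every $q\in\mathcal Q_\rho$ has $\langle q,g(a)\rangle=Mq_1\le v$, where $q_1$ here denotes the first coordinate of $q$. Against projected DRATS the player therefore always chooses $a$, and the average gap on task 1 is $M=V+(k-1)\rho M$. ∎
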